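# Honest confidence sets for regression level sets — the limits of adaptation under fixed and random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small a confidence set for a regression level set can be when it must cover over a large model and the truth lies in a smoother submodel. Size is measured by symmetric difference, in dimension $d\ge2$. The upper bounds assume errors with known variance and bounded fourth moment, and the matching lower bounds assume Gaussian errors.

First let the level set be the region under a $\gamma$-Hölder graph, observed on a fixed design that is balanced on thin slabs. One confidence ball, built from empirical excess masses, is honest without any margin condition. It attains the minimax rate $n^{-a}$, $a=(1+2/r+(d-1)/\gamma)^{-1}$, for every margin exponent $r$. If the boundary is smoother, by any amount, the optimal diameter is of exact order $(n\log^3n)^{-a}$.

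Next let the regression function be $\beta$-Hölder, $\beta>1$, on a quasi-uniform design. We find the optimal diameter at regular levels. For $d\le4\beta+1$, adaptation is possible exactly up to smoothness $2d\beta/(d+1)$.

Finally, for a binary image bounded by a $\gamma$-Hölder graph, no fixed design permits adaptation, whereas a uniform random design permits it exactly up to smoothness $2\gamma+d-1$.

*Key words:* Excess mass; Adaptive confidence set; Margin condition; Moment matching; Image segmentation.

## 1 Introduction

Suppose that responses are recorded at design points $X_1,\dots,X_n$ in $\Omega=[0,1)^d$, $d\ge2$, according to

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}$$

The design is fixed unless we say otherwise. The object of interest is the level set $C_m=\{x\in\Omega:m(x)>\lambda\}$ at a given level $\lambda$. Sets are compared by $d_F(C,D)=F(C\Delta D)$, where $F$ is Lebesgue measure.

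The excess mass approach [22] estimates $C_m$ by maximizing $\sum_{X_i\in C}(Y_i-\lambda)$, or a variant of it, over a class of sets. It was studied for random design in [10,23] and for fixed design by Wang [28]. Minimax theory for such problems is found in [16,21,26].

The rates depend on two things that a user rarely knows: the smoothness of the set, and the margin exponent, which describes how steeply $m$ crosses the level. Estimators can adapt to both, at least up to logarithms [27], but an adaptive estimator does not reveal its own accuracy. Wang allows the chosen class to be wrong, tests a small class against a larger one, and points to confidence sets based on the loss [2,13]. We take up the question behind these three points: how far can the accuracy of a level set estimate be certified from the data?

For functions the answer is well understood. Confidence intervals for a value cannot adapt to smoothness [19]. Confidence balls in $L_2$ that cover at smoothness $\beta$ can adapt up to $2\beta$ and no further; see [18,14,25,7], and [1] for recent work. The confidence regions for level sets in [11,13,20,24] are designed for a given smoothness or a smoothed target. We know of no earlier determination of the limits of adaptation for level sets.

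We obtain these limits in three standard models, under the assumptions stated below. None of them follows the rule for $L_2$.

1. When only the boundary is smooth, adaptation to the margin is free. Any additional smoothness of the boundary is worth exactly a factor $\log^3n$ in sample size (Theorems 2.1 and 2.2). The same rate is optimal for testing nested smoothness classes (Corollary 2.1).
2. When the regression function is smooth, the range of adaptation depends on the dimension (Theorem 3.1).
3. For binary images, adaptation is impossible under every fixed design but possible over a wide range under random design (Theorem 4.1).

Several tools come from earlier work. Estimating the loss on a second subsample follows [14,25]. The pilot estimator is a tournament of tests as in [3], and the chi-square lower bounds follow [12]. Moment matching comes from [17,8] and was applied to positivity constraints in [15,4]. The resolution $(\log n)^{-3/2}$ for one-sided problems in the Gaussian sequence model appears in [4] and, with matching bounds, in [9]. These are the closest precedents for our logarithm. What we add is a geometric reduction of the loss $d_F$ to one-sided problems, valid for an arbitrary regression function, and a bounded score that attains this resolution without knowledge of the error law.

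Section 2 treats smooth boundaries, Section 3 smooth regression functions, and Section 4 images. The proofs are in the appendix. The rest of this section fixes concepts and assumptions.

**Sets and smoothness:** Put $k=d-1$ and write $x=(u,z)\in[0,1)^k\times[0,1)$. Fix $L>0$. The Hölder class $\Sigma_j(s)$ consists of the functions on $[0,1)^j$ with two properties. Their partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. As in [16,21] we use the boundary fragments

$$\Gamma_g=\{(u,z):z<g(u)\},\qquad \mathbb C_\gamma=\{\Gamma_g:\ g\in\Sigma_k(\gamma),\ 1/4\le g\le3/4\}.$$

Dyadic numbers are powers of $1/2$, and dyadic cubes are half-open. The supremum norm on $B$ is $\|\cdot\|_B$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, but not on $n$ or $m$. All statements are for sufficiently large $n$.

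**Confidence sets:** Fix $0<\alpha<1/2$.

**Definition 1.1** *A confidence set is a data-dependent family $\mathcal S$ of subsets of $\Omega$. It is* honest *over a model $\mathcal M$ if $P_m(C_m\in\mathcal S)\ge1-\alpha$ for all $m\in\mathcal M$. Its $d_F$-diameter is denoted by $|\mathcal S|$.*

Confidence sets are assumed to make these events and $|\mathcal S|$ measurable.

**Errors and design:**

**Assumption 1** *The $\varepsilon_i$ are iid with mean 0, variance 1 and $E\varepsilon_i^4\le M_4$. The constants $\sigma>0$ and $M_4$ are known.*

Fix $A\ge1$ and a partition of $\{1,\dots,n\}$ into $J_1$ and $J_2$. The design is *balanced* on a set $S$ if

$$A^{-1}nF(S)\le\#\{i\in J_j:X_i\in S\}\le AnF(S),\qquad j=1,2.$$

A *slab* is a subset of $\Omega$ of the form $\{u\in B,\ P(u)\le z<P(u)+t\}$, where $B$ is a dyadic cube and $P$ is a polynomial of degree at most $\lfloor\gamma\rfloor$.

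**Assumption 2** (for Section 2) *The design is balanced on every slab of volume at least $n^{-1}\log^2n$.*

**Assumption 3** (for Section 3) *The design is balanced on every dyadic cube in $\Omega$ of volume at least $A/n$.*

Slabs form a VC class. By the relative deviation inequality [6, Theorem 5.1], a uniform sample split in halves satisfies Assumption 2 with probability $1-O(n^{-2})$, for a universal $A$. The regular grid, split like a checkerboard, satisfies Assumption 3 but not Assumption 2.

In Sections 2 and 3 we normalize $\lambda=0$ and $\sigma=1$.

## 2 Level Sets with a Smooth Boundary

Coverage will be required over

$$\mathcal M(\gamma)=\{m:\ C_m\in\mathbb C_\gamma\},\qquad\gamma>0.$$

Here $m$ need not be continuous or bounded, and it may be flat at the level. Define the margin function

$$\mu_m(\eta)=n^{-1}\#\{i:|m(X_i)|<\eta\}.$$

Fix $M>0$. For $\gamma'\ge\gamma$ and $r>0$, let $\mathcal M(\gamma,\gamma',r)$ consist of those $m$ for which $C_m\in\mathbb C_\gamma\cap\mathbb C_{\gamma'}$ and

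$$\mu_m(\eta)\le M\eta^r\qquad\text{for all }\eta\ge n^{-1/(2+r)}. \tag{2.1}$$

This is condition (3.3) of [28], written for the design measure. Put

$$a=a(\gamma,r)=\frac1{1+2/r+k/\gamma}.$$

### 2.1 Certifying a candidate

Let $\ell=\lfloor\gamma\rfloor$. A *candidate of mesh $w$* is a function $f:[0,1)^k\to[1/8,7/8]$ that is a polynomial of degree at most $\ell$ on each dyadic cube of side $w$. The first lemma supplies candidates.

**Lemma 2.1** *Let Assumptions 1 and 2 hold. Let $w$ and $h\le1/8$ be dyadic, with $nhw^k\ge\log^3n$. There is a candidate $\hat g_{w,h}$ of mesh $w$, computed from $J_1$, with the following property. Suppose that $C_m=\Gamma_g$, that $1/4\le g\le3/4$, and that $g$ is within $h$ of a polynomial of degree at most $\ell$ on each dyadic cube of side $w$. Then*

$$E_m\|\hat g_{w,h}-g\|_1\lesssim h+\mu_m\big((nhw^k)^{-1/2}\big).$$

We shall use a fact about polynomials of bounded degree. There is an integer $b$, depending only on the degree and the dimension, such that:

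**(P)** *For every such $P$ and every dyadic cube $B$ of side $w$, there is a dyadic subcube of side $2^{-b}w$ on which $P$ has constant sign and $|P|\ge\|P\|_B/2$.*

Indeed, $\|\nabla P\|_B\lesssim\|P\|_B/w$ by equivalence of norms, and one takes a subcube at a maximum of $|P|$.

Choose $L_1$ so that every $g\in\Sigma_k(\gamma)$ is within $L_1w^\gamma$ of a Taylor polynomial on every cube of side $w$. Given a candidate $f$ of mesh $w$, put $h=8L_1w^\gamma$. Its *cells* of height $t\in\{h,2h,4h,\dots\}$ are the sets

$$\{u\in B',\ f+t\le z<f+2t\}\quad\text{and}\quad\{u\in B',\ f-2t\le z<f-t\},$$

where $B'$ is a dyadic cube of side $2^{-b}w$. Only cells contained in $\Omega$ are kept. The cells are disjoint slabs, and those of height $t$ have total volume at most $2t$.

**Lemma 2.2** *Let $\Gamma_g\in\mathbb C_\gamma$, $D=\Gamma_f\Delta\Gamma_g$ and $T=\{(u,z)\in\Omega:|z-f(u)|\le9h\}$. Let $V$ be the total volume of the cells contained in $D$, and put $K_0=2^{bk+5}$. Then*

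$$F(D)\le F(D\cap T)+K_0V\le9h+K_0V. \tag{2.2}$$

*Moreover, the cells that meet $D$ have total volume $\lesssim F(D)$.*

For a cell $S$, let $N_S$ be its number of design points from $J_2$. Its standardized excess mass is

$$Z_S=\pm N_S^{-1/2}\sum_{i\in J_2,\ X_i\in S}Y_i,$$

with the plus sign for cells below $f$ and the minus sign for cells above. If $C_m=\Gamma_g$, every cell contained in $D$ has $EZ_S\le0$. It therefore suffices to bound the volume of the cells with nonpositive mean. The next lemma lets us do so at a resolution far below the noise level of a single cell.

**Lemma 2.3** *For every $q\ge1$ there is a smooth function $\psi_q$ with $\|\psi_q\|_\infty+\|\psi_q'''\|_\infty\lesssim e^{2q}$ and the following property. For standard normal $Z$, the function $G_q(\theta)=E\psi_q(\theta+Z)$ is nonnegative and nonincreasing, and*

$$G_q(0)=1,\qquad G_q(\theta)\lesssim(q^{3/2}\theta)^{-4}\quad(\theta>0).$$

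*The constants are absolute.*

Put $\Lambda=\log^8n$. Call a cell *near* if $t\le\Lambda h$, and *far* otherwise. Define

$$W=\sum_{S\text{ near}}F(S)\psi_q(Z_S)+2\sum_{S\text{ far}}F(S)\mathbf 1\{Z_S\le\log^2n\},$$

$$R(f,w,q)=K_0(2h+W^+).$$

A dyadic $w$ and an integer $q\ge1$ are *admissible* if $h\le1$ and

$$\min(w^{-k},\,nhw^k)\ge e^{4q}\Lambda^4. \tag{2.3}$$

**Proposition 2.1** *Let Assumptions 1 and 2 hold. Uniformly over $m\in\mathcal M(\gamma)$, admissible $(w,q)$ and nonrandom candidates $f$ of mesh $w$,*

$$P_m\{R(f,w,q)<d_F(\Gamma_f,C_m)\}\lesssim\log^{-8}n, \tag{2.4}$$

$$E_mR(f,w,q)\lesssim h+e^{2q}d_F(\Gamma_f,C_m)+\mu_m\big((nq^3hw^k)^{-1/2}\big). \tag{2.5}$$

Compared with Lemma 2.1, the sample size in the last term has been multiplied by $q^3$.

### 2.2 Optimal rates

Compute $R(\hat g_{w',h'},w,q)$ for all $(w',h')$ allowed in Lemma 2.1 and all admissible $(w,q)$ with $w\le w'$. Let $\hat R$ be the smallest value and $\hat g$ a corresponding candidate. Define

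$$\hat{\mathcal S}=\{C:\ d_F(C,\Gamma_{\hat g})\le\hat R\}.$$

The construction does not use $\gamma'$, $r$ or $M$.

**Theorem 2.1** *Under Assumptions 1 and 2,*

$$\inf_{m\in\mathcal M(\gamma)}P_m(C_m\in\hat{\mathcal S})\ge1-O(\log^{-4}n).$$

*For every $r>0$ and $\gamma'\ge\gamma$, with $a=a(\gamma,r)$,*

$$\sup_{m\in\mathcal M(\gamma,\gamma',r)}E_m|\hat{\mathcal S}|\lesssim\begin{cases}n^{-a},&\gamma'=\gamma,\\ (n\log^3n)^{-a},&\gamma'>\gamma.\end{cases}$$

Both rates are optimal, even among procedures that know the margin.

**Theorem 2.2** *Let the errors be Gaussian and let Assumption 2 hold. Every confidence set $\mathcal S$ that is honest over $\mathcal M(\gamma,\gamma,r)$ satisfies*

$$\sup_{m\in\mathcal M(\gamma,\gamma,r)}E_m|\mathcal S|\gtrsim n^{-a},\qquad \sup_{m\in\mathcal M(\gamma,\gamma,r):\ C_m=\Gamma_{1/2}}E_m|\mathcal S|\gtrsim(n\log^3n)^{-a}.$$

The half-cube $\Gamma_{1/2}$ belongs to every $\mathbb C_{\gamma'}$, so the second bound applies to all $\gamma'>\gamma$.

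**Remarks:** a) The functions used for the lower bounds are uniformly bounded. They satisfy the margin condition for all $\eta>0$, both for the design measure and for $F$.

b) Both theorems also hold for a uniform random design, with $F\{|m|<\eta\}$ in place of $\mu_m(\eta)$ in (2.1). One conditions on the design, and takes $\hat R=1$ if a cell is empty. Assumption 2 fails with probability $O(n^{-2})$, the upper bounds are linear in $\mu_m$, and the priors in the lower bounds do not depend on the design points.

c) The results concern rates. The constants have not been tuned for practical use, and unknown $\sigma$ is not treated.

**Example:** Take $d=2$, $\gamma=2$ and $r=1$, so that $a=2/7$. Very smooth boundaries can be estimated at rates approaching $n^{-1/3}$. A confidence set that is honest for $\gamma=2$ cannot guarantee a diameter of smaller order than $n^{-2/7}(\log n)^{-6/7}$, even when the boundary is a straight line.

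### 2.3 Testing nested classes

Section 4 of [28] considers testing whether the generalized $\lambda$-clusters in a class already lie in a subclass. For smoothness classes at one level, the optimal separation is as follows.

**Corollary 2.1** *Let the errors be Gaussian, let Assumption 2 hold, and let $\gamma'>\gamma$. Consider*

$$H_0:m\in\mathcal M(\gamma,\gamma',r),\qquad H_1:m\in\mathcal M(\gamma,\gamma,r),\ \ d_F(C_m,\mathbb C_{\gamma'})\ge\rho_n.$$

*The smallest sum of the two maximal error probabilities tends to 0 if $\rho_n(n\log^3n)^a\to\infty$. It tends to 1 if $\rho_n(n\log^3n)^a\le c$ for a sufficiently small constant $c>0$.*

## 3 Smooth Regression Functions

We now require coverage over $\mathcal H(\beta)=\Sigma_d(\beta)$, where $\beta>1$. The level set may have any topology. Fix $0<c_*\le L/4$. For $\beta'\ge\beta$ let

$$\mathcal H(\beta,\beta')=\{m\in\Sigma_d(\beta)\cap\Sigma_d(\beta'):\ |m|+|\nabla m|\ge c_*\text{ on }\Omega\}.$$

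These are the smoother functions for which the level is regular. Put

$$\delta_n=n^{-\beta'/(2\beta'+d)}+n^{-2\beta/(4\beta+d+1)}+n^{-\beta/d}. \tag{3.1}$$

**Theorem 3.1** *Let Assumptions 1 and 3 hold.*

*(i) There is a confidence ball that is honest over $\mathcal H(\beta)$, does not depend on $\beta'$ or $c_*$, and satisfies $\sup_{\mathcal H(\beta,\beta')}E_m|\mathcal S|\lesssim\delta_n$ for every $\beta'\ge\beta$.*

*(ii) For Gaussian errors, every confidence set that is honest over $\mathcal H(\beta,\beta)$ satisfies $\sup_{\mathcal H(\beta,\beta')}E_m|\mathcal S|\gtrsim\delta_n$.*

**Remark:** The first term of (3.1) is the usual estimation rate. The second is the cost of checking the fit along the level surface. The third is the resolution of the design. The estimation rate is attained if and only if

$$\beta'\le\frac{2d\beta}{d+1}\quad\text{when }d\le4\beta+1,\qquad\qquad\beta'\le\frac{d\beta}{d-2\beta}\quad\text{when }d>4\beta+1.$$

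In the plane the range is $[\beta,4\beta/3]$, and in three dimensions it is $[\beta,3\beta/2]$.

## 4 Image Segmentation

The simulations in [28] concern an image of intensity 1 on a background of intensity 0, with $\lambda=1/2$. Accordingly let

$$\mathcal I(\gamma)=\{\mathbf 1_C:C\in\mathbb C_\gamma\},\qquad\mathcal I(\gamma,\gamma')=\mathcal I(\gamma)\cap\mathcal I(\gamma').$$

With a uniform random design, the minimax estimation rate over $\mathcal I(\gamma)$ is $n^{-\gamma/(\gamma+k)}$ [16].

**Theorem 4.1** *Let Assumption 1 hold.*

*(i) For every fixed design there is a constant $z_0\in[1/4,3/4]$ such that every confidence set that is honest over $\mathcal I(\gamma)$ satisfies $E_m|\mathcal S|\gtrsim n^{-\gamma/(\gamma+k)}$ at $m=\mathbf 1_{\Gamma_{z_0}}$.*

*(ii) Let the $X_i$ be iid uniform and independent of the errors, and let probabilities include the design. There is a confidence ball that is honest over $\mathcal I(\gamma)$ and satisfies, for every $\gamma'\ge\gamma$,*

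$$\sup_{m\in\mathcal I(\gamma,\gamma')}E_m|\mathcal S|\lesssim n^{-\gamma'/(\gamma'+k)}+n^{-(2\gamma+k)/(2\gamma+2k)}. \tag{4.1}$$

*For Gaussian errors, no honest confidence set attains a smaller order.*

**Remark:** Under random design, adaptation is thus possible exactly for $\gamma'\le2\gamma+d-1$. Under fixed design it is impossible for every $\gamma'>\gamma$. The reason is that a rough boundary can be threaded between known design points, but not between points drawn after the boundary has been chosen.

## 5 Appendix

We repeatedly use the bound

$$E\Big(\sum c_i\varepsilon_i\Big)^4\le\max(3,M_4)\Big(\sum c_i^2\Big)^2 \tag{5.1}$$

and two elementary lemmas.

**Lemma 5.1** *Suppose that $EU=\Theta\ge0$ and $\operatorname{Var}U\le K(s^2+s\Theta)$, with $K\ge1$ and $s>0$. Then $EU^+\lesssim\Theta+s$, and for $x\ge1$,*

$$P(\Theta>2U^++2xs)\le2K/x.$$

*In particular, for $x_j=2^{j+2}K/\alpha$, $j\ge0$, these bounds sum to $\alpha$.*

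**Proof of Lemma 5.1:** We have $EU^+\le\Theta+(\operatorname{Var}U)^{1/2}$. The event implies $\Theta-U>\Theta/2+xs$. Apply Chebyshev's inequality and $(\Theta/2+xs)^2\ge\max(x^2s^2,2xs\Theta)$. ◇

**Lemma 5.2** *Let $\mathcal S$ be honest over a model that carries the priors below.*

*(a) Suppose that $C_m$ equals a fixed set $C_0$ under $\Pi_0$, that $\Pi_1\{d_F(C_m,C_0)<\delta\}\le\epsilon$, and that the two mixture laws of the data are within $\epsilon$ in total variation. Then $P_{\Pi_0}(|\mathcal S|\ge\delta)\ge1-2\alpha-3\epsilon$.*

*(b) Draw $m$ from $\Pi$, then the data, and then $m'$ from the posterior. If $P\{d_F(C_m,C_{m'})<\delta\}\le\epsilon$, then $P_\Pi(|\mathcal S|\ge\delta)\ge1-2\alpha-\epsilon$.*

**Proof of Lemma 5.2:** (a) Under $\Pi_1$, the family $\mathcal S$ contains $C_0$ with probability at least $1-\alpha-\epsilon$ and contains $C_m$ with probability at least $1-\alpha$. Hence $P_{\Pi_1}(|\mathcal S|\ge\delta)\ge1-2\alpha-2\epsilon$. Returning to $\Pi_0$ costs another $\epsilon$.

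(b) The pairs $(m,\text{data})$ and $(m',\text{data})$ have the same law, so both sets are covered with probability at least $1-2\alpha$. ◇

We apply (b) to priors of the form $m_0+\sum_B\xi_Bf_B$. Here the $\xi_B$ are independent uniform signs, the $f_B$ have disjoint supports, $\sum_if_B(X_i)^2\le1$, and the errors are Gaussian. The events $\{\xi_B\ne\xi_B'\}$ are then independent. Each has probability at least the Bayes error, which exceeds $0.15$. Therefore:

**(S)** *As the number of signs grows, the two draws differ in at least a tenth of the signs, with probability tending to one.*

**Proof of Lemma 2.1:** Work on one dyadic cube $B$ of side $w$. Consider the polynomials of degree at most $\ell$ with values in $[1/8,7/8]$ on $B$. For each dyadic $t\ge h$, let $\mathcal P(t)$ be a maximal $t$-separated set of them in $\|\cdot\|_B$. Some $P^*\in\mathcal P(h)$ satisfies $\|P^*-g\|_B\le2h$.

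Two members of $\mathcal P(h)$ at distance $\Delta\ge16h$ are compared as follows. By (P), we can label them $P,P'$ so that $P'-P\ge\Delta/2$ on a subcube $B'$. Let $t$ be the largest dyadic number not exceeding $\Delta/16$. Choose $\tilde P\in\mathcal P(t)$ within $t$ of $P$, and put

$$S=\{u\in B',\ \tilde P+3t\le z<\tilde P+4t\}.$$

On $S$ we have $P+2t\le z<P'-3t$. Declare $P'$ the winner if $\sum_{i\in J_1,X_i\in S}Y_i>0$, and $P$ otherwise.

If $P=P^*$, then $S$ is disjoint from $C_m$. If $P'=P^*$, then $S\subset C_m$. Thus $P^*$ loses only when the sum has the wrong sign.

Let $\varrho(P)$ be the largest distance from $P$ to a polynomial that beats it, or 0 if there is none. On $B$, define $\hat g_{w,h}$ to be a minimizer $\hat P$ of $\varrho$. If $\hat P$ and $P^*$ are compared, one of them loses. Hence

$$\|\hat P-P^*\|_B\le\max\{16h,\varrho(P^*)\}.$$

Put $\eta=(nhw^k)^{-1/2}$, and let $n_B$ count the design points above $B$ with $|m|<\eta$. For a given $t$, the comparisons involving $P^*$ use only $O(1)$ slabs, because $\tilde P$ lies within $33t$ of $P^*$. Each such slab contains $N\asymp ntw^k$ points of $J_1$.

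Suppose that $t\ge Kn_B/(nw^k)$ with $K$ large. Then at least half of these points have $|m|\ge\eta$, and $m$ does not change sign on the slab. By (5.1), the sum has the wrong sign with probability $\lesssim(N\eta^2)^{-2}\lesssim(h/t)^2$. Therefore

$$E\varrho(P^*)\lesssim\frac{n_B}{nw^k}+\sum_{t\ge h}t(h/t)^2\lesssim\frac{n_B}{nw^k}+h.$$

Multiply by $w^k$ and sum over $B$. ◇

**Proof of Lemma 2.2:** On a dyadic cube $B$ of side $w$, the function $g-f$ is within $h/8$ of a polynomial $P$. Put $\Delta=\|P\|_B$. If $\Delta<8h$, the part of $D$ above $B$ lies in $T$.

If $\Delta\ge8h$, then (P) gives a subcube on which $g-f$ has constant sign and modulus at least $\Delta/4$. Choose the height $t$ with $\Delta/16<t\le\Delta/8$. One of the two cells of this height over the subcube lies in $D$. Call it $S$. Then

$$\int_B|g-f|\le2\Delta w^k\le K_0F(S).$$

Summing over $B$ gives (2.2).

For the last assertion, let $t$ be the largest height of a cell above $B$ that meets $D$. Then $\|g-f\|_B\ge t\ge h$, so $\Delta\ge7t/8$. By (P), $|g-f|\ge t/4$ on a subcube, and so $\int_B|g-f|\gtrsim tw^k$. The cells above $B$ of height at most $t$ have total volume at most $4tw^k$. Sum over $B$. ◇

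**Proof of Lemma 2.3:** We integrate a kernel of the type known in signal processing as a Kaiser window. Put

$$\kappa(\theta)=\Big(\frac{\sin\zeta}{\zeta}\Big)^{10},\qquad\zeta^2=\frac{q\,\theta(\theta+2\sqrt q)}{100}.$$

The function $\sin\zeta/\zeta$ is entire in $\zeta^2$, is real when $\zeta^2$ is real, and has modulus at most $e^{|\operatorname{Im}\zeta|}$. Since $10|\zeta|\le\sqrt q(|\theta|+\sqrt q)$, the function $\kappa$ is entire of exponential type at most $\sqrt q$. On the real line it has the following properties:

- It is symmetric about $-\sqrt q$.
- $0\le\kappa\le e^q$, because $100\zeta^2\ge-q^2$.
- $\kappa(\theta)\lesssim(q^{3/2}\theta)^{-5}$ for $\theta>0$.
- $\kappa\ge1/2$ on $[0,q^{-3/2}]$, where $100\zeta^2\le3$.

Define

$$G(\theta)=\int_\theta^\infty\kappa\Big/\int_0^\infty\kappa.$$

Then $G$ has the properties claimed for $G_q$, and $\|G\|_\infty\le2+4q^2e^q$. It is also entire of type at most $\sqrt q$.

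Bernstein's inequality [5, Chapter 11] states that $\|\phi'\|_\infty\le\tau\|\phi\|_\infty$ for an entire function $\phi$ of exponential type $\tau$ that is bounded on the real line. Hence $\|G^{(j)}\|_\infty\le q^{j/2}\|G\|_\infty$ for all $j$. Set

$$\psi_q=\sum_{j\ge0}\frac{(-1)^j}{2^jj!}G^{(2j)}.$$

Then $\|\psi_q^{(i)}\|_\infty\le q^{i/2}e^{q/2}\|G\|_\infty$ for all $i$, and this is $\lesssim e^{2q}$ for $i\le3$. Taylor expansion and absolute convergence give

$$E\psi_q(\theta+Z)=\sum_{i,j\ge0}\frac{(-1)^j}{2^{i+j}\,i!\,j!}\,G^{(2i+2j)}(\theta)=G(\theta).\qquad◇$$

**Proof of Proposition 2.1:** Write $D=\Gamma_f\Delta C_m$ and $\theta_S=EZ_S$. Let $W_1$ and $W_2$ be the near and far parts of $W$. By (2.3) and Assumption 2, $N_S\asymp ntw^k$ and $q\le\log n$.

Lindeberg's replacement argument and (2.3) give

$$|E\psi_q(Z_S)-G_q(\theta_S)|\lesssim\|\psi_q'''\|_\infty N_S^{-1/2}\lesssim\Lambda^{-2}.$$

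The near cells have total volume at most $4\Lambda h$, and each has volume at most $\Lambda hw^k$. The $Z_S$ are independent, so

$$\operatorname{Var}W_1\lesssim e^{4q}\Lambda^2h^2w^k\le h^2\Lambda^{-2}.$$

Combining bias and variance,

$$E\Big(W_1-\sum_{S\text{ near}}F(S)G_q(\theta_S)\Big)^2\lesssim h^2\Lambda^{-2}. \tag{5.2}$$

*Coverage.* Split the volume $V$ of Lemma 2.2 into its near and far parts $V_1$ and $V_2$. A cell contained in $D$ has $\theta_S\le0$, hence $G_q(\theta_S)\ge1$. Since $G_q\ge0$, (5.2) gives $W_1\ge V_1-h$ outside an event of probability $O(\Lambda^{-2})$.

By (5.1), a far cell contained in $D$ has $Z_S>\log^2n$ with probability $O(\Lambda^{-1})$. By Markov's inequality, such cells have total volume at most $V_2/2$ outside an event of probability $O(\Lambda^{-1})$, and then $W_2\ge V_2$. Outside the two events $W\ge V-h$. Now (2.2) gives (2.4).

*Size.* Put $\eta=(nq^3hw^k)^{-1/2}$. By (5.2), it suffices to bound

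$$\sum_{S\text{ near}}F(S)G_q(\theta_S)+2\sum_{S\text{ far}}F(S)P(Z_S\le\log^2n).$$

The cells that meet $D$ contribute $\lesssim e^{2q}F(D)$, by Lemma 2.2. Every other cell has

$$\theta_S=N_S^{-1/2}\sum_{i\in J_2,\ X_i\in S}|m(X_i)|\ge0,$$

and hence $G_q(\theta_S)\le1$. Among these, the cells in which more than half of the points have $|m|<\eta$ have total volume at most $2A\mu_m(\eta)$. They contribute $\lesssim\mu_m(\eta)$.

The remaining cells satisfy

$$\theta_S\ge\tfrac12N_S^{1/2}\eta\gtrsim(t/h)^{1/2}q^{-3/2}.$$

For a near cell, Lemma 2.3 gives $G_q(\theta_S)\lesssim(h/t)^2$. These cells contribute $\lesssim\sum_tt(h/t)^2\lesssim h$.

For a far cell, $\theta_S\gtrsim\log^{5/2}n$, so (5.1) gives $P(Z_S\le\log^2n)\lesssim\theta_S^{-4}\lesssim q^6(h/t)^2$. These cells contribute $\lesssim hq^6/\Lambda\le h$. This proves (2.5). ◇

**Proof of Theorem 2.1:** There are $O(\log^4n)$ quadruples $(w',h',w,q)$. A candidate of mesh $w'$ also has mesh $w\le w'$. Conditioning on $J_1$ and applying (2.4) with a union bound proves the coverage statement.

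For the diameter it suffices to exhibit one good quadruple, since $|\hat{\mathcal S}|\le2\hat R$. All values of $\eta$ used below exceed $n^{-1/(2+r)}$, because $a(s,r)/r<1/(2+r)$ for every $s>0$.

Suppose that $\gamma'=\gamma$. Take $w=w'\asymp n^{-a/\gamma}$, a dyadic $h'\in[h,2h)$, and $q=1$. Then $h\asymp n^{-a}$ and $(nhw^k)^{-1/2}\asymp h^{1/r}$. The quadruple is allowed, and Lemma 2.1, (2.5) and (2.1) give $E\hat R\lesssim h$.

Suppose that $\gamma'>\gamma$. Put $s=\min(\gamma',\ell+1)>\gamma$ and $a'=a(s,r)>a$. The boundary is within $O(w'^s)$ of a polynomial of degree at most $\ell$ on cubes of side $w'$. Take $w'\asymp n^{-a'/s}$, and let $h'\asymp n^{-a'}$ exceed this approximation error. Lemma 2.1 gives

$$E\,d_F(\Gamma_{\hat g_{w',h'}},C_m)\lesssim n^{-a'}.$$

Next choose $w$ with $h\asymp(n\log^3n)^{-a}$, and $q=\lceil\epsilon\log n\rceil$. We have $w\le w'$ because $a/\gamma>a'/s$. Both $w^{-k}$ and $nhw^k$ exceed a fixed positive power of $n$. For a small fixed $\epsilon>0$, condition (2.3) therefore holds and $e^{2q}n^{-a'}\le h$. Finally $(nq^3hw^k)^{-1/2}\asymp h^{1/r}$. Hence (2.5) and (2.1) give $E\hat R\lesssim h$. ◇

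The lower bound needs a pair of priors with matching moments.

**Lemma 5.3** *For every integer $p\ge1$ there are probability measures $\pi_0$ on $[1,1+2p^2]$ and $\pi_1$ on $\{-1\}\cup[1,1+2p^2]$, with $\pi_1\{-1\}\ge2/5$, that have the following property. If $v^2(1+2p^2)^2\le e^{-3}p$ and $Z$ is an independent standard normal variable, then the laws of $v\xi+Z$ for $\xi\sim\pi_0$ and $\xi\sim\pi_1$ are within $e^{-p}$ in total variation.*

**Proof of Lemma 5.3:** Let $y_j=1+p^2(1-\cos(\pi j/p))$ for $0\le j\le p$. Lagrange interpolation gives $Q(-1)=\sum_jc_jQ(y_j)$ for all polynomials $Q$ of degree at most $p$. The coefficient $c_j$ has sign $(-1)^j$, and $\sum c_j=1$.

Take $Q(y)=T_p(1-(y-1)/p^2)$, with $T_p$ the Chebyshev polynomial. Then

$$\sum|c_j|=T_p(1+2/p^2)\le T_p(\cosh(2/p))=\cosh2<4.$$

The measures $\sum c_j^+\delta_{y_j}$ and $\delta_{-1}+\sum c_j^-\delta_{y_j}$ have equal moments up to order $p$. Their common mass is below $5/2$. Normalizing them gives $\pi_0$ and $\pi_1$.

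Put $\tau=|v|(1+2p^2)$. The $j$th moments of $v\xi$ under the two priors agree for $j\le p$ and differ by at most $2\tau^j$ otherwise. By the Hermite expansion of the normal density and the Cauchy–Schwarz inequality, the $L_1$ distance between the mixtures is at most

$$\Big(\sum_{j>p}\frac{4\tau^{2j}}{j!}\Big)^{1/2}\le2\Big(\sum_{j>p}e^{-2j}\Big)^{1/2}\le e^{-p}.\qquad◇$$

**Proof of Theorem 2.2:** Fix a nonzero $\varphi\in C_c^\infty((0,1)^k)$ with $0\le\varphi\le1$. Let $\varphi_B$ be its rescaling to a dyadic cube $B$ of side $w$. For a small constant $c_0$ and $h=c_0w^\gamma$, all the functions

$$g_\omega=\tfrac12-h\sum_B\omega_B\varphi_B,\qquad\omega_B\in\{0,1\}, \tag{5.3}$$

define sets in $\mathbb C_\gamma$. Put $U_B=\{u\in B,\ 1/2-h\varphi_B(u)\le z<1/2\}$, so that $F(U_B)\asymp hw^k$. For both choices of $h$ below, Assumption 2 shows that $U_B$ contains $N_B\le2Anhw^k$ design points.

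Let $\eta=(2Ah/M)^{1/r}$. Given numbers $\xi_B$ with $|\xi_B|\ge1$, define $m=\eta\xi_B$ on $U_B$. Elsewhere put $m=M^{-1/r}$ if $z<1/2$, and $m=-M^{-1/r}$ if $z\ge1/2$. Then $C_m=\Gamma_{g_\omega}$ with $\omega_B=\mathbf 1\{\xi_B<0\}$.

The function $\mu_m(s)$ vanishes for $s\le\eta$, is at most $2Ah=M\eta^r$ for $s\le M^{-1/r}$, and never exceeds 1. The same holds for $F\{|m|<s\}$. Hence $m\in\mathcal M(\gamma,\gamma,r)$. Moreover

$$N_B\eta^2\lesssim nh^{1/a}. \tag{5.4}$$

For the first bound, choose $h\asymp n^{-a}$ so small that $N_B\eta^2\le1$, and let the $\xi_B$ be uniform signs. Statement (S) and Lemma 5.2(b) give $E|\mathcal S|\gtrsim h$ under this prior.

For the second bound put $p=\lceil2\log n\rceil$. By (5.4), we can choose $h\asymp(n\log^3n)^{-a}$ so that $N_B\eta^2(1+2p^2)^2\le e^{-3}p$ for all $B$. Under $\Pi_j$, let the $\xi_B$ be iid with the law $\pi_j$ of Lemma 5.3.

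The standardized sums over the sets $U_B$ are sufficient statistics. They are independent, with the laws of $N_B^{1/2}\eta\xi_B+Z$. The two mixtures are therefore within $w^{-k}e^{-p}\le1/n$ in total variation.

Under $\Pi_0$ the level set is $\Gamma_{1/2}$. Under $\Pi_1$, with probability tending to one, at least a third of the $\omega_B$ equal 1, and then $d_F(C_m,\Gamma_{1/2})\gtrsim h$. Apply Lemma 5.2(a). ◇

**Proof of Corollary 2.1:** Accept $H_0$ if $\hat R<\rho_n/2$ and $\hat{\mathcal S}$ contains a member of $\mathbb C_{\gamma'}$. Under $H_0$ this has probability tending to one, by Theorem 2.1 and Markov's inequality. Under $H_1$ it requires $C_m\notin\hat{\mathcal S}$.

For the converse use the priors $\Pi_0,\Pi_1$ just constructed. The function $\varphi$ has positive $L_1$ distance from the polynomials of degree less than $\gamma'$. On each cube $B$, every $g\in\Sigma_k(\gamma')$ is within $O(w^{\gamma'})=o(h)$ of such a polynomial. Hence $\int_B|g_\omega-g|\gtrsim hw^k$ whenever $\omega_B=1$. If $c$ is small, it follows that $\Pi_1(H_1)\to1$, while $\Pi_0(H_0)=1$. The two mixtures are within $1/n$ in total variation. ◇

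**Proof of Theorem 3.1(i):** We use polynomials in $d$ variables of degree at most $\lceil2\beta\rceil$, with the corresponding $b$ in (P). Let $D_0$ be the dimension of this space. Let $w_*$ be the smallest dyadic number with

$$nw_*^{2\beta+(d+1)/2}\ge1\qquad\text{and}\qquad n(2^{-b}w_*)^d\ge A.$$

By (P) and Assumption 3, on every dyadic cube $B$ of side at least $w_*$, the quantity $\|P\|_B^2$ is at most a constant times the mean of $P(X_i)^2$ over the points of either subsample in $B$.

Consider the values $w=2^jw_*$, $j\ge0$, with $nw^{2\beta+d}\le1$. For each, put $\delta=w^\beta$ and let $w'\ge w$ be the largest dyadic number with $nw'^d\delta^2\le1$. Let $\hat m$ be the piecewise polynomial least squares fit from $J_1$ on cubes of side $w'$. We condition on $J_1$ and bound the error of $\hat C=\{\hat m>0\}$.

For a dyadic cube $B$ of side $w$, let $N_B$ be its number of points from $J_2$. Let $Q_B$ be the orthogonal projection of $\mathbb R^{N_B}$ onto the polynomials evaluated at these points. Put

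$$v_B=Q_B(m-\hat m),\qquad\nu_B=\int_B(|\hat m|\vee\delta)^{-2}\,dF.$$

For $m\in\mathcal H(\beta)$, the function $m-\hat m$ is within $O(\delta)$ of a polynomial on $B$. Hence $\|m-\hat m\|_B^2\lesssim\delta^2+|v_B|^2/N_B$. On $C_m\Delta\hat C$ we have $(|\hat m|\vee\delta)^2\le\delta^2+(m-\hat m)^2$. For a known constant $K_1$ it follows that

$$d_F(C_m,\hat C)\le K_1\Big(\delta^2\sum_B\nu_B+\Theta\Big),\qquad\Theta=\sum_B\frac{\nu_B}{N_B}|v_B|^2.$$

Define

$$U=\sum_B\frac{\nu_B}{N_B}\big(|Q_B(Y-\hat m)|^2-D_0\big),\qquad s^2=\sum_B\frac{\nu_B^2}{N_B^2}.$$

Then $EU=\Theta$. By (5.1), the $B$th bracket has variance $\lesssim1+|v_B|^2$. Thus $\operatorname{Var}U\le K(s^2+s\Theta)$ for a known $K$. With $x_j$ from Lemma 5.1, put

$$R_j=K_1\Big(\delta^2\sum_B\nu_B+2U^++2x_js\Big).$$

With probability at least $1-\alpha$, all the balls with these radii and centres contain $C_m$. The ball of smallest radius is therefore honest.

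Now let $m\in\mathcal H(\beta,\beta')$. Replacing $\beta'$ by $\min(\beta',2\beta)$ does not change the order of $\delta_n$, so we may use the smaller smoothness. Since $w_*^\beta\lesssim\delta_n\lesssim n^{-\beta/(2\beta+d)}$, we can choose $j$ with $\delta\asymp\delta_n$. Then $w'^{\beta'}\lesssim\delta$ and $(nw'^d)^{-1/2}\asymp\delta$. By norm equivalence and (5.1), $\Delta_B=\|\hat m-m\|_B$ satisfies $E\Delta_B^4\lesssim\delta^4$.

On a sufficiently small cube that meets $\{|m|<c_*/2\}$, one partial derivative of $m$ is bounded away from zero. Consequently $F(B\cap\{|m|\le\eta\})\lesssim w^k\eta$ for all $\eta>0$. Covering $\Omega$ by boundedly many small cubes gives $F\{|m|\le\eta\}\lesssim\eta$ as well. Hence $\nu_B^0=\int_B(|m|\vee\delta)^{-2}dF$ satisfies

$$\max_B\nu_B^0\lesssim w^k/\delta,\qquad\sum_B\nu_B^0\lesssim1/\delta.$$

On $B$ we have $|m|\vee\delta\le(1+\Delta_B/\delta)(|\hat m|\vee\delta)$, so $\nu_B\le(1+\Delta_B/\delta)^2\nu_B^0$. Also $|v_B|^2\le N_B\Delta_B^2$. These bounds give

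$$E\Big(\delta^2\sum_B\nu_B+\Theta\Big)\lesssim\delta,\qquad Es\lesssim\frac{w^{k/2}}{nw^d\delta}=\frac{\delta}{nw^{2\beta+(d+1)/2}}\le2^{-j}\delta.$$

By Lemma 5.1, $ER_j\lesssim\delta$. ◇

**Proof of Theorem 3.1(ii):** Take a horizontal layer of $w^{-k}$ dyadic cubes of side $w$, with midplane $z=z_0$. Put $m_0=(L/2)(z_0-z)$. Let $\varphi\in C_c^\infty((0,1)^d)$ equal 1 on $[1/4,3/4]^d$. For $s\in\{\beta,\beta'\}$ and small $c>0$, define

$$m_\xi=m_0+\sum_B\xi_Bf_B,\qquad f_B=cw^s\varphi_B,\qquad\xi_B\in\{-1,0,1\}.$$

Then $m_\xi\in\mathcal H(\beta,s)$ and $m_0\in\mathcal H(\beta,\beta')$. In the central part of $B$, the level surface is $z=z_0+2c\xi_Bw^s/L$. Thus each cube with $\xi_B\ne\xi_B'$ contributes $\gtrsim w^{s+k}$ to the distance between the level sets. We obtain the three terms of (3.1) in turn.

First take $s=\beta'$, $w\asymp n^{-1/(2\beta'+d)}$ and uniform signs. For small $c$ we have $\sum_if_B(X_i)^2\le1$. Statement (S) and Lemma 5.2(b) give the first term.

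The second term matters only when $d\le4\beta+1$, since otherwise the third exceeds it. In that case take $s=\beta$, $w=w_*\asymp n^{-2/(4\beta+d+1)}$ and uniform signs. With $\|f_B\|^2=\sum_if_B(X_i)^2\lesssim c^2nw^{2\beta+d}$, the chi-square divergence of the mixture from $P_{m_0}$ is

$$\prod_B\cosh\|f_B\|^2-1\le\exp\big(Kc^4n^2w^{4\beta+d+1}\big)-1.$$

This is arbitrarily small for small $c$, and Lemma 5.2(a) gives the second term.

For the third, take $s=\beta$ and the largest dyadic $w$ with $nw^d\le1/2$. Some layer contains at most $nw\le w^{-k}/2$ design points. In that layer put $\xi_B=1$ on the empty cubes and $\xi_B=0$ on the others. The data have the same law under $m_\xi$ and $m_0$, while the level sets are at distance $\gtrsim w^\beta\asymp n^{-\beta/d}$. Apply Lemma 5.2(a). ◇

**Proof of Theorem 4.1:** (i) Put $h=c_0w^\gamma$, where $w$ is the largest dyadic number with $8nhw^k\le1$. Then $h\asymp n^{-\gamma/(\gamma+k)}$. There are at least $1/(4h)$ disjoint layers $\{z_0-h\le z<z_0\}$ between the heights $1/4$ and $3/4$. One of them contains at most $4nh\le w^{-k}/2$ design points.

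Use (5.3) with $z_0$ in place of $1/2$, and put $\omega_B=1$ exactly when the part of this layer above $B$ is empty. The resulting set is at distance $\gtrsim h$ from $\Gamma_{z_0}$ and gives the same law of the data. Apply Lemma 5.2(a).

(ii) *Upper bound.* Use four disjoint subsamples $J_1,\dots,J_4$ of size $n_1=\lfloor n/4\rfloor$, and polynomials of degree at most $\ell=\lceil2\gamma+k\rceil$. Lemma 2.2 holds for this degree with the corresponding $b$.

Run the tournament of Lemma 2.1 on the responses $Y_i-1/2$, with parameters $(w',h')$ satisfying $nh'w'^k\ge1$. For a slab $S$ used in a comparison involving $P^*$, the sum has mean $\pm n_1F(S)/2$ with the correct sign. Since $nF(S)\gtrsim t/h'\ge1$, its fourth central moment is $\lesssim(nF(S))^2$. The error probability is again $\lesssim(h'/t)^2$. Hence

$$E\|\hat g_{w',h'}-g\|_1\lesssim h' \tag{5.5}$$

whenever $g$ is within $h'$ of a polynomial on each cube of side $w'$.

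Let $w$ be the largest dyadic number with $nhw^k\le1$, where $h=8L_1w^\gamma$. Put

$$s=(h/n)^{1/2}\asymp n^{-(2\gamma+k)/(2\gamma+2k)}.$$

Fix a candidate $f$ of mesh $w$, with its cells and with $D$ and $T$ as in Lemma 2.2. Let $\zeta_i=1-Y_i$ if $X_i\in\Gamma_f$, and $\zeta_i=Y_i$ otherwise. Then $E(\zeta_i\mid X_i)=\mathbf 1_D(X_i)$. For $j=2,3,4$, the statistic

$$\hat e_j(S)=n_1^{-1}\sum_{i\in J_j}\zeta_i\mathbf 1_S(X_i)$$

has mean $e(S)=F(S\cap D)$ and variance $\lesssim F(S)/n$. Define

$$U=\hat e_2(T)+K_0\sum_{S\text{ cell}}\frac{\hat e_2(S)\hat e_3(S)\hat e_4(S)}{F(S)^2}.$$

The summand has mean $e(S)^3/F(S)^2\le e(S)$, and this mean equals $F(S)$ when $S\subset D$. By (2.2),

$$F(D)\le EU\le(1+K_0)F(D).$$

For distinct cells, $E\hat e_j(S)\hat e_j(S')=(1-1/n_1)e(S)e(S')$. The summands are therefore nonpositively correlated. Each has variance

$$\lesssim F(S)^{-4}\Big(e(S)^4\frac{F(S)}n+\frac{F(S)^3}{n^3}\Big)\le\frac{e(S)}n+\frac1{n^3F(S)}.$$

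Summing over the cells and using $nhw^k\asymp1$, we get

$$\operatorname{Var}U\lesssim(h+F(D))/n\lesssim s^2+s\,EU.$$

Let $w_0'$ be the largest dyadic number with $n(w_0')^ks\le1$. For each $w_j'=2^{-j}w_0'\ge w$, let $h_j'$ be the smallest dyadic number with $nh_j'(w_j')^k\ge1$. Then $h_j'\asymp2^{jk}s$. Give the candidate $\hat g_{w_j',h_j'}$ the radius $2U^++2x_js$, and select the smallest ball. It is honest by Lemma 5.1.

We may assume $\gamma'\le2\gamma+k$, since the second term of (4.1) dominates beyond that point. Choose the smallest $j$ for which the Taylor error over $\mathbb C_\gamma\cap\mathbb C_{\gamma'}$ at mesh $w_j'$ is at most $h_j'$. Such a $j$ exists, because $w_j'=w$ qualifies. Then $h_j'\lesssim n^{-\gamma'/(\gamma'+k)}+s$. By (5.5) and Lemma 5.1, the expected radius is $\lesssim h_j'+2^js\lesssim h_j'$.

*Lower bound.* For the first term of (4.1), use (5.3) with $h=c_0w^{\gamma'}$, where $w$ is the largest dyadic number with $4nhw^k\le1$. Let the $\omega_B$ be fair coin tosses. With probability tending to one, at least half of the sets $U_B$ contain no design point. On these sets the two draws in Lemma 5.2(b) differ independently with probability $1/2$. The lemma gives the order $h\asymp n^{-\gamma'/(\gamma'+k)}$.

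For the second term, take $h=c_0w^\gamma$ with $nhw^k\asymp1$. Let the $\omega_B$ be iid Bernoulli with mean $cw^{k/2}$, and let $\omega'$ be an independent copy. For Gaussian errors, the chi-square divergence of the mixture from the law under $\Gamma_{1/2}$ satisfies

$$1+\chi^2=E\Big(1+(e^{1/\sigma^2}-1)\sum_BF(U_B)\omega_B\omega_B'\Big)^n\le Ee^{K\sum_B\omega_B\omega_B'}\le\exp(c^2e^K).$$

Thus $\chi^2$ is arbitrarily small for small $c$. With probability tending to one, $\sum_B\omega_B\ge cw^{-k/2}/2$, and the level set is then at distance $\gtrsim hw^{k/2}\asymp s$ from $\Gamma_{1/2}$. Lemma 5.2(a) completes the proof. ◇

## References

[1] Aronow, P. M. and Lopatto, P. Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309 (2026).

[2] Beran, R. and Dümbgen, L. Modulation of estimators and confidence sets. Ann. Stat. **26**, (1998) 1826–1856.

[3] Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Stat. **42**, (2006) 273–325.

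[4] Blanchard, G., Carpentier, A. and Gutzeit, M. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. Electron. J. Stat. **12**, (2018) 3713–3735.

[5] Boas, R. P. Entire functions. Academic Press, New York, 1954.

[6] Boucheron, S., Bousquet, O. and Lugosi, G. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. **9**, (2005) 323–375.

[7] Bull, A. D. and Nickl, R. Adaptive confidence sets in $L^2$. Probab. Theory Related Fields **156**, (2013) 889–919.

[8] Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. **39**, (2011) 1012–1041.

[9] Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. Estimating minimum effect with outlier selection. Ann. Stat. **49**, (2021) 272–294.

[10] Cavalier, L. Nonparametric estimation of regression level sets. Statistics **29**, (1997) 131–160.

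[11] Chen, Y.-C., Genovese, C. R. and Wasserman, L. Density level sets: asymptotics, inference, and visualization. J. Amer. Stat. Assoc. **112**, (2017) 1684–1696.

[12] Ingster, Yu. I. and Suslina, I. A. Nonparametric goodness-of-fit testing under Gaussian models. Springer, New York, 2003.

[13] Jang, W. Nonparametric density estimation and clustering in astronomical sky surveys. Comput. Stat. Data Anal. **50**, (2006) 760–774.

[14] Juditsky, A. and Lambert-Lacroix, S. Nonparametric confidence set estimation. Math. Methods Stat. **12**, (2003) 410–428.

[15] Juditsky, A. and Nemirovski, A. On nonparametric tests of positivity/monotonicity/convexity. Ann. Stat. **30**, (2002) 498–527.

[16] Korostelev, A. P. and Tsybakov, A. B. Minimax theory of image reconstruction. Springer, New York, 1993.

[17] Lepski, O., Nemirovski, A. and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields **113**, (1999) 221–253.

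[18] Li, K.-C. Honest confidence regions for nonparametric regression. Ann. Stat. **17**, (1989) 1001–1008.

[19] Low, M. G. On nonparametric confidence intervals. Ann. Stat. **25**, (1997) 2547–2554.

[20] Mammen, E. and Polonik, W. Confidence regions for level sets. J. Multivariate Anal. **122**, (2013) 202–214.

[21] Mammen, E. and Tsybakov, A. B. Smooth discrimination analysis. Ann. Stat. **27**, (1999) 1808–1829.

[22] Polonik, W. Measuring mass concentrations and estimating density contour clusters — an excess mass approach. Ann. Stat. **23**, (1995) 855–881.

[23] Polonik, W. and Wang, Z. Estimation of regression contour clusters — an application of the excess mass approach to regression. J. Multivariate Anal. **94**, (2005) 227–249.

[24] Qiao, W. and Polonik, W. Nonparametric confidence regions for level sets: statistical properties and geometry. Electron. J. Stat. **13**, (2019) 985–1030.

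[25] Robins, J. and van der Vaart, A. Adaptive nonparametric confidence sets. Ann. Stat. **34**, (2006) 229–253.

[26] Tsybakov, A. B. On nonparametric estimation of density level sets. Ann. Stat. **25**, (1997) 948–969.

[27] Tsybakov, A. B. Optimal aggregation of classifiers in statistical learning. Ann. Stat. **32**, (2004) 135–166.

[28] Wang, Z. Regression level set estimation — the excess mass approach in the fixed design case. CAMS Report 0607-03, New Jersey Institute of Technology, 2006.
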